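# Stabilizing Top Responsive Games by Intersecting Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sliwinski and Zick showed that Top Responsive hedonic games with informative representation are efficiently PAC stabilizable. We give a short, self-contained proof of this theorem. Earlier arguments estimate every player's choice set and run the Top Covering Algorithm on the estimates. We instead form each coalition by intersecting samples, and the rule for when to stop intersecting directly prevents any sample from blocking. A single union bound completes the proof.

## 1 Introduction

In a hedonic game, players rank the coalitions they may belong to, and one seeks a partition that no group wishes to abandon. Such a partition always exists in *Top Responsive* games [1], where a player judges a coalition first by its best subset, her *choice set*. Sliwinski and Zick [10] ask what can be done when preferences are observed only on randomly sampled coalitions. Their main result [10, Theorem 4.10] concerns Top Responsive games with informative utilities: one can efficiently find a partition that a fresh sample is unlikely to block, although the game itself cannot be efficiently learned.

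Their proof simulates the full-information algorithm. It estimates the choice sets, refines the estimates on fresh batches of samples, and extracts a smallest reachable set from the resulting directed graph. It then tracks two kinds of estimation error through this process. We ask whether any of this is needed:

> *Can a stable partition be read off the samples, without estimating anyone's choice set?*

### 1.1 Our Contributions

We show that it can. Starting from the set $X$ of unassigned players, we replace $X$ by $X\cap T$ whenever a sample $T$ splits $X$ and is a favorite of everyone in $X\cap T$. When no such sample is left, $X$ becomes a coalition. The analysis consists of one invariant and one chain of three comparisons.

This proves the theorem of [10] under the same assumptions and with fewer samples (Theorem 4.1; see Table 1). The proof invokes no outside result, not even the non-emptiness of the core, and it also covers weakly blocking coalitions. Section 4.3, which the proof does not use, shows that the ability to tell choice sets apart, used both in [10] and here, cannot be dropped.

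| | **[10]** | **[10] combined with [8]** | **This paper** |
|---|---|---|---|
| Choice sets | estimated | estimated | never estimated |
| Coalition formed | smallest reachable set in a digraph | smallest reachable set in a digraph | intersection of samples |
| Probabilistic step | error bounds per player, round and batch | dimension bound and uniform convergence | one union bound |
| Samples | $O(\frac{n^4}{\varepsilon}\log\frac n\delta)$ | $O(\frac1\varepsilon(n\log\frac1\varepsilon+\log\frac1\delta))$ | $\lceil\frac1\varepsilon(n\ln n+\ln\frac1\delta)\rceil$ |

Table 1: Three routes to the PAC stabilizability of Top Responsive games.

### 1.2 Related Work

Alcalde and Revilla [1] introduce top responsiveness and the Top Covering Algorithm, which generalizes Gale's Top Trading Cycles [9]. Dimitrov and Sung [6] simplify that algorithm and show that its output is in the strict core. We borrow the outer scheme of these works: remove one coalition at a time, keep its members' choice sets inside it, and examine the first removed coalition that a deviation meets. The observation that the deviators' choice sets then lie in the intersection of the two coalitions also appears in this literature (see e.g. the proof of [2, Theorem 1]).

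The closest earlier simplification is by Jha and Zick [8, Section 3.1]. They show, via a notion of solution dimension, that it suffices to find a partition blocked by no sample, and they point to the algorithm of [10] for finding one. The reduction is theirs; we derive it from the standard counting argument known as Occam's razor [3]. It leaves the combinatorial part of [10] in place, and a recent application [4] still uses estimated choice sets and graph components. Our contribution is the intersection rule that replaces this part, which to our knowledge is new.

## 2 Preliminaries

The players are $N=\{1,\dots,n\}$. Nonempty subsets of $N$ are called *coalitions*, and $\mathcal N_i$ denotes the coalitions that contain $i$. A *hedonic game* gives each player a utility function $v_i:\mathcal N_i\to\mathbb R$. We write $S\succeq_i T$ for $v_i(S)\ge v_i(T)$, and $S\succ_i T$ for $v_i(S)>v_i(T)$.

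For a partition $\pi$ of $N$, let $\pi(i)$ be the part containing $i$. A coalition $T$ *blocks* $\pi$ if $T\succ_i\pi(i)$ for all $i\in T$. It *weakly blocks* $\pi$ if $T\succeq_i\pi(i)$ for all $i\in T$, with at least one strict preference. The *core* consists of the partitions with no blocking coalition, and the *strict core* of those with no weakly blocking coalition.

## 3 PAC Stability in Hedonic Games

We use the model of [10]. An algorithm receives $\varepsilon,\delta\in(0,1)$ and $m$ sets drawn independently from an unknown distribution $\mathcal D$ over $2^N$. Each sampled set $T$ comes with the values $(v_i(T))_{i\in T}$. A partition $\pi$ is *$\varepsilon$-PAC stable* if

$$\Pr_{T\sim\mathcal D}[T\text{ blocks }\pi]<\varepsilon .$$

The algorithm *PAC stabilizes* a class of games if, for every game in the class and all $\mathcal D,\varepsilon,\delta$, with probability at least $1-\delta$ it returns such a partition or correctly reports an empty core. Here $m$ must be polynomial in $n$, $\frac1\varepsilon$ and $\log\frac1\delta$. The algorithm is *efficient* if its running time is polynomial in these parameters too.

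**Proposition 3.1.** *Fix a hedonic game and a distribution $\mathcal D$, and draw $m\ge\frac1\varepsilon(n\ln n+\ln\frac1\delta)$ samples. With probability at least $1-\delta$, every partition that no sample blocks is $\varepsilon$-PAC stable.*

*Proof.* A fixed partition that is not $\varepsilon$-PAC stable is blocked by no sample with probability at most $(1-\varepsilon)^m\le e^{-\varepsilon m}\le\delta/n^n$. There are at most $n^n$ partitions, so a union bound gives the claim. □

## 4 Stabilizability of Top Responsive Games

### 4.1 Top Responsive Games

A game is *Top Responsive* if the following hold for every player $i$ and all $S,T\in\mathcal N_i$.

- **(T1)** Among the subsets of $S$ that contain $i$, exactly one is best for $i$. It is called her *choice set* and is denoted $ch(i,S)$.
- **(T2)** If $ch(i,S)\succ_i ch(i,T)$, then $S\succ_i T$.
- **(T3)** If $ch(i,S)=ch(i,T)$ and $S\subsetneq T$, then $S\succ_i T$.

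As in [10, Section 4.4], an *informative* representation lets us decide from the values $v_i(S)$ and $v_i(T)$

- **(I1)** whether $ch(i,S)\succ_i ch(i,T)$, and
- **(I2)** whether $ch(i,S)=ch(i,T)$.

In [10], (I2) is expressed by saying that different choice sets have values in different 'buckets', and it is the test performed in steps 12 and 17 of their algorithm. We count each test as one step.

### 4.2 Intersecting Samples

Given a family $\mathcal F$ of coalitions, let $\mathcal C_i$ be the set of player $i$'s most preferred elements of

$$\{ch(i,U): U\in\mathcal F,\ i\in U\}.$$

A coalition $T\in\mathcal F$ is a *favorite* of $i\in T$ if $\mathcal C_i=\{ch(i,T)\}$. Equivalently, every $U\in\mathcal F$ containing $i$ satisfies $ch(i,T)\succ_i ch(i,U)$ or $ch(i,T)=ch(i,U)$. Favorites can therefore be recognized using (I1) and (I2). The sets $\mathcal C_i$ appear only in the analysis.

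**Theorem 4.1.** *The class of Top Responsive games with informative representation can be efficiently PAC stabilized using $m=\lceil\frac1\varepsilon(n\ln n+\ln\frac1\delta)\rceil$ samples.*

*Proof.* We run Algorithm 1, in which favorites are taken with respect to the current family $\mathcal F$.

**Algorithm 1** Forming coalitions by intersecting samples

```
Input: the sampled coalitions 𝒮, with their values
1: R ← N,  π ← ∅
2: while R ≠ ∅ do
3:     ℱ ← {T ∈ 𝒮 : T ⊆ R},  X ← R
4:     while some T ∈ ℱ with ∅ ≠ X∩T ≠ X is a favorite of every i ∈ X∩T do
5:         X ← X ∩ T
6:     end while
7:     π ← π ∪ {X},  R ← R \ X
8: end while
9: return π
```

Step 5 shrinks $X$ and leaves it nonempty. Hence each loop makes at most $n$ iterations, and the algorithm returns a partition in time polynomial in $n$ and $m$. By Proposition 3.1, it remains to show that no sample blocks $\pi$.

Each round (iteration of the outer loop) maintains the invariant

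$$C\subseteq X\quad\text{for all } i\in X \text{ and } C\in\mathcal C_i. \tag{1}$$

It holds when $X=R$, because every member of $\mathcal F$ lies in $R$. Step 5 preserves it, because for $i\in X\cap T$ the only element of $\mathcal C_i$ is $ch(i,T)$, which lies in $T$ as well as in $X$.

Now let $T$ be a sampled coalition with $T\succeq_i\pi(i)$ for all $i\in T$. Let $X$ be the first coalition added to $\pi$ that meets $T$, and consider the round that produced $X$. No member of $T$ was removed earlier, so $T\in\mathcal F$. For every $i\in X\cap T$ and every $C$ in the nonempty set $\mathcal C_i$,

$$ch(i,T)\ \succeq_i\ ch(i,X)\ \succeq_i\ C\ \succeq_i\ ch(i,T). \tag{2}$$

The first comparison follows from $T\succeq_i X$ and (T2), the second from (1), and the third from the definition of $\mathcal C_i$.

Thus $i$ is indifferent among the sets in (2). This gives $ch(i,T)\in\mathcal C_i$. Since $C\subseteq X$, it also gives $C=ch(i,X)$ by (T1). As $C\in\mathcal C_i$ was arbitrary,

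$$\mathcal C_i=\{ch(i,X)\}=\{ch(i,T)\}.$$

So $T$ is a favorite of every $i\in X\cap T$. Since the inner loop has stopped, we must have $X\subseteq T$. If the inclusion were proper, (T3) would give $X\succ_i T$ for $i\in X$, contrary to the choice of $T$. Hence $T=X\in\pi$, and $T$ does not block $\pi$. □

**Remark 4.2.** The proof shows that no sample even weakly blocks $\pi$. Proposition 3.1 holds for weak blocking with the same proof, so Theorem 4.1 does too. Moreover, informativity is used only to carry out step 4. Taking $\mathcal S$ to be all coalitions therefore recovers the result of [1, 6] that every Top Responsive game has a nonempty strict core, and hence a nonempty core.

### 4.3 Informative Representations

The sentence defining informativity in [10] mentions only (I1); the test (I2) comes from the explanation that follows it and from the algorithm. If no player is indifferent between two distinct choice sets, (I2) amounts to two uses of (I1). In general, the theorem is false without it.

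**Proposition 4.3.** *Top Responsive games whose representation is only required to support (I1) are not PAC stabilizable.*

*Proof.* As in the negative results of [7, 10], we construct games that agree on a cycle of coalitions. Let $n=6$, and let $\mathcal D$ be uniform on

$$S_1=\{1,2,4\},\qquad S_2=\{2,3,5\},\qquad S_3=\{3,1,6\}.$$

Indices in $\{1,2,3\}$ are read cyclically.

The utilities are a weighted form of friend appreciation [5]: $v_i(S)=c_i+\sum_{k\in S\setminus\{i\}}w_i(k)$. Each weight is either $100$, in which case $k$ is a *friend* of $i$, or negative. Each player's negative weights sum to at least $-12$. Then $ch(i,S)$ consists of $i$ and her friends in $S$, and (T1)–(T3) hold. The test (I1) is available, since $ch(i,S)\succ_i ch(i,T)$ if and only if $v_i(S)-v_i(T)>50$.

Each player $i\in\{4,5,6\}$ has $c_i=0$, weight $100$ on the other two members of her triple, and weight $-1$ elsewhere. Her triple is thus her unique best coalition. Each player $i\in\{1,2,3\}$ has one of the following types, with each pair of weights assigned in either order.

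| Type | $c_i$ | Weights on $S_i\setminus\{i\}$ | Weights on $S_{i-1}\setminus\{i\}$ | Weight on the remaining player |
|---|---|---|---|---|
| A | $0$ | $-2,\ -1$ | $-3,\ -1$ | $-5$ |
| B | $-100$ | $100,\ -3$ | $100,\ -4$ | $-5$ |

This gives eight options to each of three players, and $512$ games in total. In all of them $v_i(S_i)=-3$ and $v_i(S_{i-1})=-4$, so samples cannot distinguish the games.

For $i\in\{1,2,3\}$ and any $Y\in\mathcal N_i\setminus\{S_i,S_{i-1}\}$, some option gives $v_i(Y)\le-5$. If $Y$ contains the remaining player, any option of type A does so. If $Y$ meets both pairs, use type A with the weights $-2$ and $-3$ inside $Y$. Otherwise $Y$ is a proper subset of $S_i$ or of $S_{i-1}$, and we use type B with both friends outside $Y$.

Now fix a partition $\pi$. The triples pairwise intersect, so $S_j,S_{j+1}\notin\pi$ for some $j$. By the previous paragraph, we can choose options so that

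$$v_{j+1}(\pi(j+1))\le-5<v_{j+1}(S_j)\qquad\text{and}\qquad v_j(\pi(j))\le-4<v_j(S_j).$$

The third member of $S_j$ also strictly prefers $S_j$, so $S_j$ blocks $\pi$ in this game.

For $\varepsilon=\frac13$, every partition is therefore a wrong answer in at least one of the games. By Remark 4.2, reporting an empty core is wrong in all of them. An algorithm's output has the same distribution in all $512$ games, so in one of them it fails with probability at least $\frac1{512}$, however many samples it takes. □

## 5 Conclusions and Future Work

PAC stabilizing a Top Responsive game requires no estimate of who belongs to a player's choice set. It is enough to know which samples are her favorites, since intersecting with a favorite never removes her best observed choice set.

Because no sample blocks the output of Algorithm 1, the sample bound of [8] in Table 1 applies to it as well. It would be interesting to know whether $O(\frac1\varepsilon(n+\log\frac1\delta))$ samples suffice for this algorithm.

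## References

[1] J. Alcalde and P. Revilla. Researching with whom? Stability and manipulation. *Journal of Mathematical Economics*, 40(8):869–887, 2004.

[2] H. Aziz and F. Brandl. Existence of stability in hedonic coalition formation games. In *Proceedings of AAMAS'12*, pages 763–770, 2012. arXiv:1201.4754.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[4] T. Chowdhury, A. Nijasure, Y. Zick, and J. Allan. Hedonic neurons: A mechanistic mapping of latent coalitions in transformer MLPs. arXiv:2509.23684, 2025.

[5] D. Dimitrov, P. Borm, R. Hendrickx, and S.C. Sung. Simple priorities and core stability in hedonic games. *Social Choice and Welfare*, 26(2):421–433, 2006.

[6] D. Dimitrov and S.C. Sung. On top responsiveness and strict core stability. *Journal of Mathematical Economics*, 43(2):130–134, 2007.

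[7] A. Igarashi, J. Sliwinski, and Y. Zick. Forming probably stable communities with limited interactions. In *Proceedings of AAAI'19*, 2019. arXiv:1811.04616.

[8] T. Jha and Y. Zick. A learning framework for distribution-based game-theoretic solution concepts. *ACM Transactions on Economics and Computation*, 2023. Our references are to the preprint, arXiv:1903.08322.

[9] L. Shapley and H. Scarf. On cores and indivisibility. *Journal of Mathematical Economics*, 1(1):23–37, 1974.

[10] J. Sliwinski and Y. Zick. Learning hedonic games. In *Proceedings of IJCAI'17*, pages 2730–2736, 2017. Numbering follows the COMSOC 2018 version.
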